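# The Loss of Superposition Coding in the Multicast Cognitive Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete memoryless *Multicast Cognitive Interference Channel* with $N$ primary and $M$ secondary receivers, where every secondary receiver is stronger than every primary one. Superposition coding is known to achieve capacity if either group has a single member. We measure its loss by the largest factor by which an optimal code can raise the primary rate at a given secondary rate. When each primary output is a degraded version of each secondary output, we prove that the worst-case factor is exactly $N/2$, for all $N,M\ge2$. It is approached at small primary rates, and applying the scheme to blocks of $n$ letters does not reduce it if $M\ge n+2$. Under the weaker *very weak interference* ordering, the worst-case factor lies between $N/2$ and $N$ for $N,M\geq 2$, and superposition coding is optimal for all channels if and only if $\min(N,M)=1$. Finally, we give explicit degraded channels with $N=3$ and $M=2$ on which $n$-letter superposition coding is suboptimal for every $n$. We determine part of their capacity boundary and show that the single-letter gap is unbounded over the family.

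## I. Introduction

The Cognitive Interference Channel (CIFC) of Devroye *et al.* [2] has two transmitters. The primary one knows a message $W_1$, and the cognitive one knows both $W_1$ and a second message $W_2$. In *very weak interference*, where the receiver of $W_2$ is the stronger one, Wu *et al.* [3] showed that superposition coding achieves capacity. This parallels the classical theorem for the degraded Broadcast Channel [4, Ch. 5].

Benammar, Piantanida and Shamai [1] studied the Multicast CIFC, in which $N$ primary receivers want $W_1$ and $M$ secondary receivers want $W_2$. They proved that superposition coding remains optimal in very weak interference when $M=1$ or $N=1$, and left the case of two arbitrary groups open.

The difficulty is present even without the primary transmitter. For that model, Weingarten *et al.* [5] proved optimality assuming a fictitious receiver that is weaker than all members of one group and stronger than all members of the other. This is more restrictive than comparing the receivers pair by pair (see [6]). Chong and Liang [7] removed the assumption when the weaker group has two members. The converses in [1] and [5] place in the auxiliary variable the past outputs of a receiver lying between the groups. In [1] this is the lone member of one group, and the comparison follows Nair and Wang [8]. When both groups have several members, no such receiver need exist.

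Single-letter schemes are known to be strictly suboptimal for several broadcast models that lack such an ordering [9]–[11]. Here we keep the ordering and determine how large the loss can be. Our codes carry the primary message in the dependence between channel uses, which the secondary receivers can tolerate at a much lower cost than any single-letter cloud structure.

### Contributions and outline

Section II defines the superposition region and shows that, in very weak interference, it contains the general inner bound of [1]. We then prove the following results.

- **Degraded regime (Section III).** The worst-case loss in primary rate is exactly $N/2$ for all $N,M\ge2$. The same holds for $n$-letter superposition coding when $M\ge n+2$.
- **Very weak interference (Section IV).** For $N,M\ge2$, the worst-case loss lies in $[N/2,N]$ and exceeds $1$. Thus the two capacity theorems of [1] for this regime cover exactly the group sizes for which superposition coding is always optimal.
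- **Failure of all finite extensions (Section V).** On each member of an explicit degraded family with $(N,M)=(3,2)$, no $n$-letter superposition region equals the capacity region. We find the capacity of these channels over a range of primary rates.

### Notations and conventions

We write $x_k^n=(x_k,\dots,x_n)$, $x^n=x_1^n$ and $[a:b]=\{a,\dots,b\}$. Relative entropy is $D(\cdot\|\cdot)$, and PD stands for probability distribution. All alphabets are finite. Auxiliary variables are conditionally independent of the outputs given the inputs. Information is in bits, except in Appendices C and D, where it is in nats.

## II. Problem Definition and Inner Bound

The memoryless channel has inputs $(X_1,X_2)$, primary outputs $Y_1,\dots,Y_N$ and secondary outputs $Z_1,\dots,Z_M$. The messages are independent and uniform, with rates $R_1$ and $R_2$. The encoders send $x_1^n(W_1)$ and $x_2^n(W_1,W_2)$. Each $Y_j$ must decode $W_1$ and each $Z_k$ must decode $W_2$, with vanishing average error probability. The capacity region is denoted by $\mathcal C$.

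**Assumption 1 (Very weak interference).** For all $j$, $k$ and $P_{UX_1X_2}$,
$$I(U;Y_j|X_1)\le I(U;Z_k|X_1),\qquad I(UX_1;Y_j)\le I(UX_1;Z_k).\tag{1}$$

**Assumption 2 (Degraded regime).** For all $j$ and $k$, the channel $P_{Y_j|X_1X_2}$ is the cascade of $P_{Z_k|X_1X_2}$ and a stochastic matrix.

Assumption 2 implies Assumption 1, which reduces to the conditions of [1] when $\min(N,M)=1$.

The *superposition region* $\mathcal S$ is the closure of the set of nonnegative pairs satisfying
$$R_1\le\min_j I(UX_1;Y_j),\qquad R_2\le\min_k I(X_2;Z_k|UX_1)\tag{2}$$
for some $P_{UX_1X_2}$. It is convex, since a time-sharing variable can be included in $U$. Let $\mathcal S_n$ be the superposition region of $n$ uses of the channel, divided by $n$. Then $\mathcal S=\mathcal S_1\subseteq\mathcal S_n$.

**Lemma 1.** *Under Assumption 1:*

1. *$\mathcal C$ is the closure of $\bigcup_n\mathcal S_n$.*
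2. *Let $a,b$ be the right-hand sides in (2), and let $c=\min_kI(X_2;Z_k|X_1)$. Every nonnegative pair with $R_1\le a$, $R_2\le c$ and $R_1+R_2\le a+b$ lies in $\mathcal S$.*
3. *The inner bound of [1, Theorem 1] is contained in $\mathcal S$.*

The proof is in Appendix A.

**Definition 1 (Loss).** The loss of $n$-letter superposition coding on a channel is
$$\Gamma_n=\inf\{\gamma\ge1:\ (R_1/\gamma,R_2)\in\mathcal S_n\ \text{ for all }(R_1,R_2)\in\mathcal C\}.$$
Its suprema over channels satisfying Assumptions 1 and 2 are $\Gamma_n^{\rm VW}(N,M)$ and $\Gamma_n^{\rm D}(N,M)$, respectively.

Thus $\Gamma_n=1$ if and only if $\mathcal S_n=\mathcal C$. Both suprema are nondecreasing in $N$ and $M$, because receivers can be duplicated.

## III. The Exact Loss in the Degraded Regime

**Theorem 1 (Degraded regime).** *Let $N\ge2$. Then*
$$\Gamma_1^{\rm D}(N,M)=\frac N2\qquad\text{for all }M\ge2,$$
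$$\Gamma_n^{\rm D}(N,M)=\frac N2\qquad\text{for all }n\ge1\text{ and }M\ge n+2.$$

*Proof.* The upper bound is proved in Appendix B and the lower bounds in Appendix C. We outline them here.

Superposition coding is optimal for two primary receivers. Serving the primary receivers two at a time therefore loses at most $N/2$.

For the lower bounds, the input is an $N\times N$ array whose rows and columns are Reed–Solomon codewords of dimension two. Primary receiver $j$ sees a random entry of the $j$-th cyclic diagonal. A secondary receiver sees a random row or a random column.

Suppose the same array is sent twice and the same index is drawn both times. Each primary receiver notices one repeated symbol, and each secondary receiver loses two symbols, whatever $N$ is. By choosing when to repeat, the encoder gains one unit of $R_1$ for two units of $R_2$.

We then add noise, together with test outputs that the repetition does not disturb. Any single-letter strategy either pays heavily on these tests or has a nearly additive density on each row and column. In the second case the $N$ entries of a line are paid for separately, and the price is almost $N$. ∎

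**Remarks.** The input $X_1$ is constant in these examples, so Theorem 1 also holds for the pairwise degraded compound Broadcast Channel. It shows that the fictitious receiver of [5] cannot be removed even approximately: no loss factor independent of $N$ is valid, already for two strong receivers.

## IV. The Very Weak Interference Regime

Theorem 1 gives no loss for $N=2$. Under Assumption 1 alone, there is a loss in this case too.

**Theorem 2 (Very weak interference).** *For all $N,M\ge2$,*
$$\frac N2\le\Gamma_1^{\rm VW}(N,M)\le N\qquad\text{and}\qquad\Gamma_1^{\rm VW}(N,M)>1.$$
*Hence $\mathcal C=\mathcal S$ holds for all channels satisfying Assumption 1 if and only if $\min(N,M)=1$.*

*Proof.* The equality $\mathcal C=\mathcal S$ for $M=1$ and for $N=1$ is [1, Theorems 3 and 7]. The bound $N/2$ follows from Theorem 1, and the bound $N$ is proved in Appendix B. It remains to find a loss for $N=M=2$.

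Let $X_1$ be constant and $X_2=x\in\{\pm1\}^2$. A symmetric random vector $S\in\mathbb R^2$ with finite support defines, for small $\eta>0$, the channel
$$P(s|x)=P_S(s)\,(1+\eta\langle x,s\rangle).\tag{3}$$
The four receivers use the following vectors. Each probability is split equally between the two signs, and the remaining mass is at the origin.

| Receiver | Values of $S$ | Probabilities |
|---|---|---|
| $Y_1$ | $\pm(10,0)$ | $1/100$ |
| $Y_2$ | $\pm(0,10)$ | $1/100$ |
| $Z_1$ | $\pm(1,1),\ \pm(24,-12),\ \pm(-12,24)$ | $26/27,\ 1/1944,\ 1/1944$ |
| $Z_2$ | $\pm(1,-1),\ \pm(24,12),\ \pm(12,24)$ | $26/27,\ 1/1944,\ 1/1944$ |

Appendix D shows that, for all sufficiently small $\eta$, this channel satisfies Assumption 1 and has $\Gamma_1>1$. ∎

## V. Capacity Results for a Family of Degraded Channels

In Theorem 1 the channel depends on $n$ and the primary rates are small. We now give a fixed channel that defeats every $n$, and a single-letter gap of arbitrarily many bits.

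Let $\mathbb F_4=\{0,1,\omega,\omega^2\}$, and apply $\mathrm{Tr}(z)=z+z^2$ coordinatewise. Fix $d\ge1$. The inputs are $X_1\in\{0,1\}$ and $X_2=(\alpha,\beta)\in\mathbb F_4^d\times\mathbb F_4^d$. The second input defines the array
$$x(a,b)=\mathrm{Tr}(\omega^{a+b}\alpha+\omega^{a-b}\beta)\in\mathbb F_2^d,\qquad a,b\in\mathbb Z_3,\tag{4}$$
whose rows and columns sum to zero. At each use the channel draws a fair coin and a uniform $a\in\mathbb Z_3$. All receivers see these and $X_1$. In addition:

- On heads, $Y_j$ sees $x(a,a+j)$ for $j\in\mathbb Z_3$, $Z_1$ sees row $a$, and $Z_2$ sees column $a$.
- On tails, the $Y_j$ see nothing, and both $Z_k$ see $\alpha$ if $X_1=0$ and $\beta$ if $X_1=1$.

A random row or column meets each diagonal in a uniformly placed entry, so Assumption 2 holds.

**Theorem 3 (No finite extension suffices).** *For this channel and every $d\ge1$:*

1. *A nonnegative pair with $R_1\le1+d/24$ lies in $\mathcal C$ if and only if*
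$$R_2\le2d,\qquad 2R_1+R_2\le2d+2.$$
2. *Every pair in $\mathcal S$ satisfies $\frac{11}5(R_1-1)+R_2\le2d$. At $R_1=1+d/24$, superposition coding thus loses at least $d/120$ bits of secondary rate.*
3. *$\mathcal S_n\neq\mathcal C$ for every $n\ge1$.*

The proof is in Appendix E. The optimal code pairs a time where $X_1=0$ with a time where $X_1=1$, and sends primary information in the difference of the two arrays.

## VI. Comments and Discussion

### Scope of the results

The factor $N/2$ is a supremum. Our examples approach it with large alphabets, next to the corner where the secondary rate is maximal. By Lemma 1, the lower bounds on $\Gamma_1$ also apply to the scheme of [1] with rate splitting and binning. Theorem 3 rules out the regions $\mathcal S_n$ as a general capacity formula, but does not rule out formulas of another form.

### Future line of work

The exact value of $\Gamma_1^{\rm VW}(N,M)$ remains open, as does the value of $\Gamma_n^{\rm D}(N,M)$ for fixed $M$ and large $n$. We also do not know the capacity boundary of the channels of Section V beyond $R_1=1+d/24$.

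## Appendix A. Basic Properties and Results

*Proof of Lemma 1.* 1) Use cloud centers $(U,X_1)$ for $W_1$ and satellites $X_2$ for $W_2$, and let the secondary receivers decode both. This achieves (2) subject to $R_1+R_2\le\min_kI(X_1X_2;Z_k)$, which is redundant by the second inequality in (1).

That inequality persists for $n$ uses: replace $Y_{j,i}$ by $Z_{k,i}$ one index at a time, applying (1) conditionally on the other $n-1$ outputs. Hence $\mathcal S_n\subseteq\mathcal C$. The converse is Fano's inequality with $U=W_1$.

2) Let $a_0=\min_jI(X_1;Y_j)$. Both $(a,b)$ and $(a_0,c)$ lie in $\mathcal S$. For the indices $j,k$ attaining $a_0$ and $c$, (1) gives
$$a_0+c=I(X_1;Y_j)+I(U;Z_k|X_1)+I(X_2;Z_k|UX_1)\ge a+b.$$
If $R_2\le b$, the pair is dominated by $(a,b)$. Otherwise it is dominated by the point at height $R_2$ on the segment from $(a,b)$ to $(a_0,c)$.

3) The bound of [1], with auxiliary variables $(Q_1,Q,U,V)$, requires for all $j,k$ that
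$$\begin{aligned}R_1&\le I(Q_1X_1QU;Y_j),\\ R_2&\le I(QV;Z_k|Q_1)-I(QV;X_1|Q_1),\\ R_1+R_2&\le I(Q_1X_1QU;Y_j)+I(V;Z_k|Q_1Q)-I(V;X_1U|Q_1Q).\end{aligned}$$
The two differences are at most $I(X_2;Z_k|X_1)$ and $I(X_2;Z_k|Q_1QUX_1)$, respectively. Apply part 2 with the auxiliary variable $(Q_1,Q,U)$. ∎

Now let $X_1$ be constant and write $X$ for $X_2$. For an output $T$, let $P_T^*$ be its law under the uniform input. For a PD $p$ on $\mathcal X^n$, define the convex function
$$\delta_T(p)=D\big(P_{T^n}\,\|\,(P_T^*)^{\otimes n}\big).$$
We write $\delta_T(x)$ when $p$ is concentrated on one letter $x$.

**Lemma 2.** *Consider such a channel satisfying Assumption 1. Suppose that $\nu_k\ge0$ and $\lambda>0$ satisfy:*

- *(a) $\sum_k\nu_k\delta_{Z_k}(x)$ does not depend on $x$;*
- *(b) $\sum_k\nu_k\delta_{Z_k}(p)\ge\frac\lambda N\sum_j\delta_{Y_j}(p)$ for every $p$ on $\mathcal X^n$.*

*Let $p^\circ$ be a PD on $\mathcal X^m$ with uniform one-letter marginals. Let $A,B>0$ satisfy $A\le\min_j\delta_{Y_j}(p^\circ)$ and $B\ge\sum_k\nu_k\delta_{Z_k}(p^\circ)$. Then $\Gamma_n^{\rm VW}(N,M)\ge\lambda A/B$. Under Assumption 2 the same bound holds for $\Gamma_n^{\rm D}(N,M)$.*

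*Proof.* Let $p_U$ be the law of the input block given $U$, let $\bar p$ be its average, and let $\mathbf X_i$ be the input at time $i$. For any block length $\ell$,
$$I(U;Y_j^\ell)=\mathbb E\delta_{Y_j}(p_U)-\delta_{Y_j}(\bar p),\qquad I(X^\ell;Z_k^\ell|U)=\sum_{i}\mathbb E\delta_{Z_k}(\mathbf X_i)-\mathbb E\delta_{Z_k}(p_U).\tag{5}$$
Let $C_k=I(X;Z_k)$ under the uniform input, and fix a small $\theta>0$. Add a second input component, invisible to the $Y_j$, which $Z_k$ sees through an erasure channel of capacity $c_k$. Choose the $c_k$ so that
$$R_2:=C_k+c_k-\theta\,\delta_{Z_k}(p^\circ)/m$$
does not depend on $k$. This preserves both assumptions. No addition is needed if $C_k$ and $\delta_{Z_k}(p^\circ)$ do not depend on $k$.

Let a binary $U$ select $p^\circ$ with probability $\theta$ and the uniform PD otherwise, and let the new component be uniform. Bounding relative entropy by the $\chi^2$-divergence gives $\delta_{Y_j}(\bar p)=O(\theta^2)$. By (5), the pair $\big((\theta A-O(\theta^2))/m,\,R_2\big)$ lies in $\mathcal S_m\subseteq\mathcal C$.

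On the other hand, the new component adds at most $c_k$ per letter to the information of $Z_k$. So if $(R_1',R_2)\in\mathcal S_n$, then (5), (a) and (b) give
$$\lambda R_1'\le\sum_k\nu_k(C_k+c_k-R_2)\le\theta B/m.$$
Let $\theta\to0$. ∎

## Appendix B. Proof of the Upper Bounds

The next lemma is the cognitive version of the result of [7]. We include a proof for completeness.

**Lemma 3.** *Under Assumption 2 with $N=2$, we have $\mathcal C=\mathcal S$.*

*Proof.* Given a code, put $\mathbf X_i=(X_{1,i},X_{2,i})$ and $U_i=(W_1,Y_1^{i-1},Y_{2,i+1}^n)$. Note that $U_i$ determines $X_{1,i}$. Fano's inequality gives, for all $j,k$,
$$n(R_1-\epsilon_n)\le\sum_iI(U_i;Y_{j,i}),\qquad n(R_2-\epsilon_n)\le\sum_iI(X_{2,i};Z_{k,i}|X_{1,i}).$$

Fix $k$ and write $Z=Z_k$. We may assume that $Y_1$ and $Y_2$ are generated from $Z$. This does not change the law of $(U_i,\mathbf X_i)$, which involves only one output at each time. With $V_i=(W_1,Y_1^{i-1},Z_{i+1}^n)$, replacing one output at a time gives
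$$\begin{aligned}I(\mathbf X^n;Z^n|W_1)-I(\mathbf X^n;Y_1^n|W_1)&=\sum_i\big[I(\mathbf X_i;Z_i|V_i)-I(\mathbf X_i;Y_{1,i}|V_i)\big]\\&=\sum_i\big[H(Z_i|V_iY_{1,i})-H(Z_i|\mathbf X_iY_{1,i})\big]\\&\le\sum_i\big[I(\mathbf X_i;Z_i|U_i)-I(\mathbf X_i;Y_{1,i}|U_i)\big].\end{aligned}$$
The inequality holds because $U_i$ is generated from $V_i$ by independent noise. Adding $I(\mathbf X^n;Y_1^n)\le\sum_iI(\mathbf X_i;Y_{1,i})$ yields
$$n(R_1+R_2-2\epsilon_n)\le I(W_1;Y_1^n)+I(\mathbf X^n;Z^n|W_1)\le\sum_i\big[I(U_i;Y_{1,i})+I(\mathbf X_i;Z_i|U_i)\big].$$
Reversing time gives the same bound for $Y_2$, with the same $U_i$. Include a uniform time index in $U$ and apply part 2 of Lemma 1. ∎

Let $(R_1,R_2)\in\mathcal C$. Under Assumption 2, apply Lemma 3 to each pair of primary receivers. Up to arbitrarily small slack, it provides a PD for which (2) holds for that pair and all secondary receivers. Time-share uniformly over these PDs. Each primary receiver belongs to a fraction $2/N$ of the pairs, so $(2R_1/N,R_2)\in\mathcal S$. Hence $\Gamma_n\le\Gamma_1\le N/2$.

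Under Assumption 1, argue in the same way with single primary receivers, using $\mathcal C=\mathcal S$ for $N=1$ [1, Theorem 7]. This gives $\Gamma_1\le N$.

## Appendix C. Proof of the Lower Bounds in Theorem 1

Fix $N$ and $0<\varepsilon\le1/(2N)$. Let $q$ be a large prime and regard $[0:N-1]$ as a subset of $\mathbb F_q$. We will let $q\to\infty$ and then $\varepsilon\to0$.

### A. An inequality for one line

Let $\Omega$ be the set of the $q^2$ affine polynomials over $\mathbb F_q$. Expectations and norms on $\Omega$ refer to the uniform PD. The evaluations $v\mapsto v(b)$, $b\in[0:N-1]$, are uniform and pairwise independent.

Let $\mathcal H$ be the space of real functions on $\Omega$ that are orthogonal to every function of a single one of these evaluations. Its dimension $(q-1)(q+1-N)$ is even, and is at least $q^2/2$ for large $q$. We write $\Pi_{\mathcal G}$ for the orthogonal projection onto a subspace $\mathcal G$.

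We need a form of Kashin's splitting theorem [12], which we prove by Maurey's sampling argument [13].

**Lemma 4.** *There is an absolute constant $K$ such that, for large $q$, there is an orthogonal decomposition $\mathcal H=\mathcal H_1\oplus\mathcal H_2$ with $\|r\|_2\le K\|r\|_1$ for all $r\in\mathcal H_1\cup\mathcal H_2$.*

*Proof.* Put $L=q^2$. Choose $\mathcal H_1$ uniformly among the subspaces of $\mathcal H$ of half its dimension, and let $\mathcal H_2$ be its orthogonal complement in $\mathcal H$. For fixed $g$ and $t\in\{1,2\}$, concentration of random projections [14, Lemma 2.2] gives
$$\mathbb P\big(\|\Pi_{\mathcal H_t}g\|_2>0.8\|g\|_2\big)\le e^{-c_0L}$$
with an absolute $c_0>0$.

Let $\mathcal N$ be the set of averages of $s=\lceil\gamma L\rceil$ functions of the form $\pm L\mathbf 1_{\{v\}}$. It has at most $\binom{2L+s-1}{s}\le(3e/\gamma)^s$ elements. For a small absolute $\gamma>0$, a union bound therefore gives a decomposition with $\|\Pi_{\mathcal H_t}g\|_2\le0.8\|g\|_2$ for all $g\in\mathcal N$ and both $t$.

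Let $r\in\mathcal H_t$ with $\|r\|_1=1$. If $v$ is drawn with probability $|r(v)|/L$, the function $\mathrm{sign}(r(v))L\mathbf 1_{\{v\}}$ has mean $r$ and squared norm $L$. Averaging $s$ independent samples shows that some $g\in\mathcal N$ has $\|r-g\|_2\le\gamma^{-1/2}$. Then
$$\|r\|_2\le0.8\|g\|_2+\gamma^{-1/2}\le0.8\|r\|_2+1.8\gamma^{-1/2}.$$
Take $K=9\gamma^{-1/2}$. ∎

For a probability density $f$ on $\Omega$, let $f_b$ be its conditional expectation given $v(b)$. Define
$$\psi(u)=(1+u)\ln(1+u)-u,\qquad\Delta(f)=\mathbb E\,\psi\big(\varepsilon(f-1)\big).$$
Thus $\Delta(f)$ is the divergence of the density $1-\varepsilon+\varepsilon f$ from the uniform one.

**Lemma 5.** *There is a constant $c$, depending only on $N$, such that for every density $f$ and every $\mathcal G\in\{\mathcal H_1,\mathcal H_2,\mathcal H\}$,*
$$\Delta(f)+N\ln q\,\|\Pi_{\mathcal G}f\|_2^2\ \ge\ (1-c\varepsilon)\sum_b\Delta(f_b).\tag{6}$$

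*Proof.* Implied constants depend only on $N$. Since $\Delta(f_b)\le\ln q$, we may assume $\|\Pi_{\mathcal G}f\|_2\le1$. By pairwise independence,
$$r:=\Pi_{\mathcal H}f=f-1-\sum_b(f_b-1),\qquad\text{so}\quad\|r\|_1\le2N+2.$$
The function $r-\Pi_{\mathcal G}f$ lies in $\mathcal H_1\cup\mathcal H_2$. Lemma 4 thus gives $\|r\|_2\le1+K(2N+3)=O(1)$.

Put $u_b=\varepsilon(f_b-1)$ and $u=\sum_bu_b$. The $u_b$ are pairwise independent, have mean zero, and satisfy $u_b\ge-\varepsilon$ and $\mathbb E|u_b|\le2\varepsilon$. In particular $1+u\ge1/2$ is a density. Let
$$G=\sum_b\ln(1+u_b)-\ln(1+u),\qquad e_2=\sum_{b<b'}u_bu_{b'}.$$
We claim that, pointwise,
$$G^2=O\Big(\sum_{b\ne b'}\psi(u_b)\psi(u_{b'})\Big),\qquad|(1+u)G-e_2|=O\Big(\sum_{b\ne b'}\psi(u_b)|u_{b'}|\Big).\tag{7}$$
Let $y\ge y'$ be the two largest of the numbers $|u_b|$.

- *Case $y\le1$.* Here $\prod_b(1+u_b)-(1+u)=e_2+O(y^2y')=O(yy')$. Both the product and $1+u$ lie between positive constants. Expanding the logarithm of their ratio gives $G=O(yy')$ and $(1+u)G=e_2+O(y^2y')$. Now use $\psi(z)\ge z^2/3$ for $|z|\le1$.
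- *Case $y>1$.* Then $y=u_{b_0}$ for some $b_0$, and
$$G=\sum_{b\ne b_0}\ln(1+u_b)-\ln\Big(1+\frac{u-y}{1+y}\Big)=O(\ln(1+y')).$$
Both $(1+u)G$ and $e_2$ are $O(yy')$. Now use $\psi(y)\ge\psi(1)y$ and $\ln^2(1+|z|)=O(\psi(z))$.

This proves (7).

Let $\tilde f=1-\varepsilon+\varepsilon f=1+u+\varepsilon r$. We have $\Delta(f_b)=\mathbb E\tilde f\ln(1+u_b)$, and Gibbs' inequality gives $\Delta(f)\ge\mathbb E\tilde f\ln(1+u)$. Since $\mathbb Ee_2=0$,
$$\sum_b\Delta(f_b)-\Delta(f)\le\mathbb E[\tilde fG]\le\mathbb E|(1+u)G-e_2|+\varepsilon\|r\|_2\|G\|_2.$$
By (7) and pairwise independence, both terms are $O\big(\varepsilon\sum_b\Delta(f_b)\big)$. ∎

### B. The channels

A *block* is a polynomial $x(s,t)=x_0+x_1s+x_2t+x_3st$ over $\mathbb F_q$. For $a\in[0:N-1]$, its row $x(a,\cdot)$ and its column $x(\cdot,a)$ belong to $\Omega$. We call both *lines*. For a uniform block:

- **(F1)** Two distinct rows are independent and uniform, and so are two distinct columns.
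- **(F2)** A row and a column are independent given their common entry. Hence, for $h\in\mathcal H$, the value of $h$ on a row has mean zero given any one column, and vice versa.

The input consists of $m$ blocks and a sign $\zeta$. At each use, the channel independently draws a uniform type $\tau\in[1:m]$, a uniform index $a\in[0:N-1]$ and a mode. All three are revealed to every receiver.

*Data mode* has probability $w=q^{-7}$. The channel takes $\tilde x$ to be block $\tau$ with probability $\varepsilon$, and a fresh uniform block otherwise, without revealing which. Receiver $Y_j$ sees $\tilde x(a,(a+j)\bmod N)$. Each secondary receiver sees row $a$ or column $a$ of $\tilde x$, as specified below.

*Probe mode* has probability $1-w$. The $Y_j$ see nothing. Each secondary receiver sees either nothing or a *$\mathcal G$-probe* of a line $v$, which is row $a$ or column $a$ of block $\tau$.

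A $\mathcal G$-probe consists of a uniformly chosen element $h$ of a fixed orthonormal basis of $\mathcal G$, and two signs $\sigma,\sigma'$ that are independent given $h$ and the input. The mean of $\sigma$ is $h(v)/q$, which lies in $[-1,1]$ since $\|h\|_2=1$. The mean of $\sigma'$ is $\zeta$ times the number in $[0,1]$ for which the entropies of the two signs sum to $\ln2$. When $\zeta$ is uniform and independent of the rest, $\sigma'$ is an independent fair sign and can be ignored.

Every such channel satisfies Assumption 2. Each $\delta_{Z_k}$ is constant on input letters, so condition (a) of Lemma 2 holds.

Put $\Lambda=wN\ln q$. By Pinsker's inequality, a $\mathcal G$-probe of a line with density $f$ contributes to the divergence, for given $(\tau,a)$, at least
$$\frac{1-w}{2q^4}\|\Pi_{\mathcal G}f\|_2^2\ \ge\ q\Lambda\|\Pi_{\mathcal G}f\|_2^2\tag{8}$$
when $q$ is large. Seeing that line in data mode contributes $w\Delta(f)$. Moreover, $\sum_j\delta_{Y_j}$ is the average of $w\sum_b\Delta(f_b)$ over all types and rows, and also over all types and columns.

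### C. Two secondary receivers

Take $m=2$. In data mode, $Z_1$ sees the row and $Z_2$ sees the column. In probe mode, $Z_1$ sees an $\mathcal H_\tau$-probe of the *column* and $Z_2$ sees an $\mathcal H_\tau$-probe of the *row*.

Apply (6) and (8) to every row and column. For every one-letter PD $p$, this gives
$$\tfrac12\big(\delta_{Z_1}(p)+\delta_{Z_2}(p)\big)\ge(1-c\varepsilon)\sum_j\delta_{Y_j}(p).$$
This is condition (b) with $n=1$, $\nu_1=\nu_2=1/2$ and $\lambda=(1-c\varepsilon)N$.

Let $p^\circ$ be uniform on two letters, subject to block 1 of the first letter being equal to block 2 of the second. The two outputs of a receiver can be dependent only if the types are $(1,2)$. In that case:

- A probe is independent of the data output at the other time, by (F2).
- Two probes are independent, since their signs are fair and uncorrelated. This follows from (F1) if the indices differ, and from $\mathcal H_1\perp\mathcal H_2$ if they agree.
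- Two data outputs with different indices are independent, by (F1).

There remains the event, of probability $\pi=w^2/(4N)$, that the types are $(1,2)$ and both uses are in data mode with the same index. The pair of outputs is then a mixture of an identical uniform pair, with weight $\varepsilon^2$, and an independent uniform pair. The entropy of a two-component mixture exceeds the average entropy by between $0$ and $\ln2$. We may therefore take
$$A=\pi(\varepsilon^2\ln q-\ln2),\qquad B=2\pi\varepsilon^2\ln q.$$
Lemma 2, with $q\to\infty$ and then $\varepsilon\to0$, gives $\Gamma_1^{\rm D}(N,2)\ge N/2$.

### D. The $n$-letter region

Take $m=n+1$ and the $n+2$ secondary receivers $Z_0,Z_1,\dots,Z_m$.

- $Z_0$ sees the row in data mode and nothing in probe mode.
- For $t\ge1$ and $\tau\ne t$, $Z_t$ sees the row in data mode and an $\mathcal H$-probe of the row in probe mode.
- For $t\ge1$ and $\tau=t$, $Z_t$ sees the column in data mode and nothing in probe mode.

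For a one-letter PD $\mu$, let $\phi(\mu,\tau)$ be the average of $\|\Pi_{\mathcal H}f\|_2^2$ over the rows of block $\tau$. This is convex in $\mu$. By (6) and (8),
$$\delta_{Z_0}(\mu)+\Lambda\,\mathbb E_\tau\phi(\mu,\tau)\ge(1-c\varepsilon)\sum_j\delta_{Y_j}(\mu),\qquad\delta_{Z_t}(\mu)\ge q\Lambda\,\mathbb E_\tau\big[\mathbf 1\{\tau\ne t\}\phi(\mu,\tau)\big].\tag{9}$$

Let $p$ be a PD on $n$ letters, and let $\mu_i^T$ be the law of the $i$-th input given $T^{i-1}$. The chain rule gives $\delta_T(p)=\sum_i\mathbb E\delta_T(\mu_i^T)$.

On the event $t\notin\{\tau_1,\dots,\tau_i\}$, the sequence $Z_0^{i-1}$ is a function of $Z_t^{i-1}$. At least one of these $m$ events occurs, because $i\le n<m$. By (9) and Jensen's inequality,
$$\frac1q\sum_{t=1}^m\mathbb E\delta_{Z_t}(\mu_i^{Z_t})\ge\Lambda\,\mathbb E\phi(\mu_i^{Z_0},\tau_i).$$
Degradedness and convexity also give $\mathbb E\delta_{Y_j}(\mu_i^{Z_0})\ge\mathbb E\delta_{Y_j}(\mu_i^{Y_j})$. Apply the first inequality of (9) to $\mu_i^{Z_0}$ and sum over $i$. For $\varepsilon<1/c$, we obtain
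$$\delta_{Z_0}(p)+\frac1q\sum_{t=1}^m\delta_{Z_t}(p)\ge(1-c\varepsilon)\sum_j\delta_{Y_j}(p).$$
This is condition (b) with $\nu_0=1$, $\nu_t=1/q$ and $\lambda=(1-c\varepsilon)N$.

Let $p^\circ$ be uniform on $m$ letters subject to $x^{(1)}+\dots+x^{(m)}=0$, where $x^{(i)}$ is block $i$ of letter $i$. Any $m-1$ of these blocks are independent. A receiver's divergence is thus zero unless $\tau_i=i$ for all $i$ and it sees something at every time.

Suppose this happens and $Z_t$ receives a probe at a time $i\ne t$. Condition on all $x^{(l)}$ with $l\notin\{i,t\}$. Then $x^{(i)}$ is uniform, and the column of $x^{(t)}$ is a function of the same column of $x^{(i)}$. By (F2), the probe is independent of all the other outputs. These involve only $m-1$ of the blocks, so the divergence is again zero.

Hence only patterns entirely in data mode contribute. For $Z_0$, the same conditioning and (F1) show that all indices must also agree. This event has probability $\pi=(w/m)^mN^{1-m}$.

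All $m$ blocks survive the noise with probability $\varepsilon^m$, and otherwise the outputs are uniform. The constraint on the blocks has total divergence $4\ln q$. The mixture bounds used above give
$$\delta_{Y_j}(p^\circ)\ge\pi(\varepsilon^m\ln q-\ln2),\quad\delta_{Z_0}(p^\circ)\le2\pi\varepsilon^m\ln q,\quad\delta_{Z_t}(p^\circ)\le4N^{m-1}\pi\varepsilon^m\ln q.$$
The last terms carry weight $1/q$ and are negligible as $q\to\infty$. Lemma 2 and $\varepsilon\to0$ give $\Gamma_n^{\rm D}(N,n+2)\ge N/2$. ∎

## Appendix D. The Very Weak Interference Example

If the input of (3) has mean $\theta$, the output law is $P_S(s)(1+\eta\langle\theta,s\rangle)$. Its divergence from $P_S$ is $g_S(\eta\theta)$, where
$$g_S(t)=\mathbb E\psi(\langle t,S\rangle)=\tfrac12\mathbb E\langle t,S\rangle^2+\tfrac1{12}\mathbb E\langle t,S\rangle^4+O(|t|^6).$$
For $Y_j$, these two moments are $t_j^2$ and $100t_j^4$. For $Z_1$, they are
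$$\tfrac43(t_1^2+t_1t_2+t_2^2)\qquad\text{and}\qquad\tfrac{26}{27}(t_1+t_2)^4+\tfrac{32}3\big[(2t_1-t_2)^4+(t_1-2t_2)^4\big].$$
For $Z_2$, replace $t_2$ by $-t_2$.

*The ordering.* The difference $I(U;Z_k)-I(U;Y_j)$ is a Jensen gap of $g_{Z_k}-g_{Y_j}$. As in [15], it suffices to prove that this function is convex near the origin. By symmetry, take $j=k=1$. Its Hessian at $t$, evaluated in the direction $\xi$, is
$$\tfrac13(\xi_1+2\xi_2)^2+\Phi(\xi,t)+O(|\xi|^2|t|^4),$$
where $\Phi$ is the difference of the moments $\mathbb E\langle\xi,S\rangle^2\langle t,S\rangle^2$ of $Z_1$ and $Y_1$. The first term vanishes only along $\xi^0=(2,-1)$, and
$$\Phi(\xi^0,t)=\tfrac{26}{27}(t_1+t_2)^2+\tfrac{32}3\big(78.5\,t_1^2-164\,t_1t_2+89\,t_2^2\big)\ge c_1|t|^2$$
for some $c_1>0$, because $78.5\cdot89>82^2$. For $\xi=y\xi^0+z(1,2)$, the Hessian is therefore at least
$$\tfrac{25}3z^2+c_1y^2|t|^2-c_2|t|^2(|yz|+z^2)-c_2|t|^4(y^2+z^2)$$
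for some constant $c_2$. Since $c_2|t|^2|yz|\le z^2+c_2^2|t|^4y^2/4$, this is nonnegative for small $|t|$. So Assumption 1 holds for small $\eta$.

*One letter.* Take $\nu_1=\nu_2=1/2$ and $\lambda=8/3$. The function $g_{Z_1}+g_{Z_2}$ is even in each coordinate, so condition (a) of Lemma 2 holds. In
$$\tfrac12(g_{Z_1}+g_{Z_2})-\tfrac43(g_{Y_1}+g_{Y_2}),$$
the quadratic terms cancel. The quartic term is at least $\frac1{12}\big(\frac{544}3-\frac{400}3\big)(t_1^4+t_2^4)$. The function is thus nonnegative near the origin, and condition (b) holds with $n=1$ for small $\eta$.

*Two letters.* Let
$$p^\circ(x,x')=\tfrac1{16}\Big(1+\tfrac12(x_1x_1'-x_2x_2')\Big).$$
For independent copies $S,S'$, put $T=S_1S_1'-S_2S_2'$. The two outputs have density $1+\eta^2T/2$ relative to $P_S^{\otimes2}$, so
$$\delta(p^\circ)=\frac{\eta^4}8\mathbb ET^2+\frac{\eta^8}{192}\mathbb ET^4+O(\eta^{12}).$$
For each $Y_j$, we have $\mathbb ET^2=1$ and $\mathbb ET^4=10^4$. For each $Z_k$,
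$$\mathbb ET^2=2\big(\tfrac43\big)^2-2\big(\tfrac23\big)^2=\tfrac83,\qquad\mathbb ET^4=3^4\Big[4\cdot\tfrac{26}{27}\cdot\tfrac{32}3+2\big(\tfrac{32}3\big)^2\Big]=21760<\tfrac83\cdot10^4.$$
Hence $\lambda\delta_{Y_j}(p^\circ)>\delta_{Z_k}(p^\circ)$ for small $\eta$. By symmetry, the proof of Lemma 2 applies without modifying the channel, and gives $\Gamma_1>1$. ∎

## Appendix E. Proof of Theorem 3

### A. Two entropy inequalities

The first inequality uses conditional copies, a device that appears in [16] and in the entropic Balog–Szemerédi–Gowers lemma [17].

**Lemma 6.** *Any random variables $A,B,V$ with values in $\mathbb F_2^m$ satisfy*
$$H(A+B)\le H(A+V)+3H(B+V)-H(B)-2H(V)+I(A;V)+4I(B;V).$$

*Proof.* Draw $B'$ from $P_{B|V}$, independently of $(A,B)$ given $V$. Given $(A,B,B')$, independently draw $V'$ from $P_{V|AB'}$ and $V''$ from $P_{V|BB'}$. Consider the four sums
$$A+V',\qquad V'+B',\qquad B'+V'',\qquad V''+B.$$
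The first has the law of $A+V$, and the others have the law of $B+V$. They add up to $A+B$, and together with $(A,B)$ they determine $(V',B',V'')$. Therefore
$$H(A+V)+3H(B+V)\ge H(A+B)+H(B'|AB)+H(V|AB')+H(V|BB').$$
By conditional independence given $V$, the last three terms are at least $H(B)-I(B;V)$, $H(V)-I(A;V)-I(B;V)$ and $H(V)-2I(B;V)$, respectively. ∎

The *deficiency* of a linear function of the input is its entropy under the uniform input minus its actual entropy.

**Lemma 7.** *Let $(\alpha,\beta)\in\mathbb F_4^m\times\mathbb F_4^m$ have any PD. In the array (4), let $e$ be the average deficiency of the nine entries and $\ell$ that of the six lines. Let $g$ be the deficiency of either $\alpha$ or $\beta$. Then*
$$\ell\ge2e,\qquad\ell+g\ge\tfrac{11}5e.$$

*Proof.* Any two entries of a line determine it. Their mutual information, averaged over lines and pairs, is thus $\ell-2e\ge0$.

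Apply Lemma 6 with $A=x(a,b)$, $B=x(a+1,b+1)$, and $V$ equal to either $x(a,b+1)$ or $x(a+1,b)$. Then $A+V$ and $B+V$ are entries of the array, and $A+B=\mathrm{Tr}(\omega^{a+b+1}\alpha)$. Averaging over $(a,b)$ and the two choices of $V$ gives
$$\tfrac13\sum_{s\in\mathbb Z_3}H\big(\mathrm{Tr}(\omega^s\alpha)\big)\le m-e+5(\ell-2e).$$
Any two of these traces determine $\alpha$, so its deficiency satisfies $g\ge2e-10(\ell-2e)$. Hence $\ell+g\ge\ell+g/10\ge11e/5$. Replacing $b$ by $-b$ exchanges the roles of $\alpha$ and $\beta$. ∎

### B. Bounds for $n$ letters

Fix $X_1^n=s$ and a PD $p$ for $X_2^n$. Let $\delta_Y(s,p)$ and $\delta_Z(s,p)$ be the deficiencies of the symbols seen by a primary and by a secondary receiver. Both are averaged over the coins, the indices and the members of the group. We claim that
$$\delta_Z\ge2\delta_Y\ \text{ for every }s,\qquad\delta_Z\ge\tfrac{11}5\delta_Y\ \text{ for }s\in\{0^n,1^n\}.\tag{10}$$

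Let $J$ be the set of times showing heads, with indices $(a_i)_{i\in J}$. The array
$$\hat x(u,v)=\big(x_i(a_i+u,a_i+v)\big)_{i\in J}$$
has the form (4), with parameters $(\omega^{2a_i}\alpha_i)_{i\in J}$ and $(\beta_i)_{i\in J}$. Let $e$ and $\ell$ refer to this array.

A common shift of the $a_i$ preserves their law. So $\mathbb Ee=\delta_Y$, and $\mathbb E\ell$ is the average deficiency of the secondary symbols on $J$. By subadditivity of entropy, $\delta_Z$ is at least $\mathbb E\ell$ plus the average deficiency of the secondary symbols on $J^c$.

If $s$ is constant, the latter symbols are all $\alpha_i$ or all $\beta_i$. Since $J^c$ and $J$ have the same law, their average deficiency is $\mathbb Eg$. Lemma 7 now proves both parts of (10).

Next take $s=01$, and let the two inputs $X_2$ be equal and uniform. Distinct entries of a uniform array are independent. So are any two of its three rows, $\alpha$ and $\beta$, since any two of these five determine the array. The same holds with columns in place of rows. Thus only two heads with equal indices contribute, an event of probability $1/12$. This gives
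$$\delta_{Y_j}=d/12\quad\text{for each }j,\qquad\delta_{Z_k}=d/6\quad\text{for each }k.\tag{11}$$
Translating either input does not change these values.

For any $P_{UX_1^nX_2^n}$, evaluate the deficiencies conditionally on $(U,X_1^n)$. Then
$$\tfrac13\sum_jI(UX_1^n;Y_j^n)\le H(X_1^n)+\mathbb E\delta_Y,\qquad\tfrac12\sum_kI(X_2^n;Z_k^n|UX_1^n)=2dn-\mathbb E\delta_Z.\tag{12}$$
The same relations hold for each receiver separately. The first is an equality when $X_2^n$ is uniform given $X_1^n$.

### C. Completion of the proof

*Part 1.* By (10) and (12), every $\mathcal S_n$ satisfies $R_2\le2d$ and $2R_1+R_2\le2d+2$. By Lemma 1, so does $\mathcal C$.

Uniform inputs and a constant $U$ achieve $(1,2d)$. Now take uniform inputs on $n$ letters, and match as many times having $X_1=0$ as possible with times having $X_1=1$. Let $U$ list the differences of the matched inputs $X_2$. The expected number of pairs is $n/2-O(\sqrt n)$. By (11) and (12), the rates tend to $(1+d/24,\,2d-d/12)$. Time sharing completes the proof.

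*Part 2.* For $n=1$ every $s$ is constant. Combine (12) with the second inequality in (10).

*Part 3.* Put $\lambda=11/5$ and
$$F(s)=\max_p\big[\lambda\delta_Y(s,p)-\delta_Z(s,p)\big],\qquad T_n=\sum_{s\in\{0,1\}^n}2^{F(s)/\lambda}.$$
We claim that
$$\max_{\mathcal S_n}(\lambda R_1+R_2)=2d+\frac\lambda n\log_2T_n.\tag{13}$$
The upper bound follows from (12), since the maximum of $\lambda H(X_1^n)+\mathbb EF(X_1^n)$ is $\lambda\log_2T_n$.

To attain it, use the maximizing law of $X_1^n$ and a maximizing $p$ for each $s$. Apply the following independent random maps, and record them in $U$:

- a transposition of all arrays, with probability $1/2$;
- a common uniform cyclic shift of their columns;
- a uniform translation of $X_2^n$.

The first two act as $(\alpha,\beta)\mapsto(\alpha,\beta^2)$ and $(\alpha,\beta)\mapsto(\omega^t\alpha,\omega^{-t}\beta)$. All three preserve $\delta_Y$ and $\delta_Z$. The first equalizes the two secondary receivers, the second equalizes the three primary receivers, and the third gives equality in (12). This proves (13).

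Product PDs show that $F(ss')\ge F(s)+F(s')$. By (10), $F(0^n)=F(1^n)=0$. By (11), applied to $n$ independent pairs, $F(0^n1^n)\ge nd/60>0$. Hence $T_{2n}>T_n^2$. By (13), $\mathcal S_{2n}$ contains a pair outside $\mathcal S_n$, and that pair belongs to $\mathcal C$. ∎

## References

[1] M. Benammar, P. Piantanida, and S. Shamai (Shitz), "Capacity results for the multicast cognitive interference channel," arXiv:1603.01420, 2016.

[2] N. Devroye, P. Mitran, and V. Tarokh, "Achievable rates in cognitive radio channels," *IEEE Trans. Inf. Theory*, vol. 52, no. 5, 2006.

[3] W. Wu, S. Vishwanath, and A. Arapostathis, "Capacity of a class of cognitive radio channels: Interference channels with degraded message sets," *IEEE Trans. Inf. Theory*, vol. 53, no. 11, 2007.

[4] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[5] H. Weingarten, T. Liu, S. Shamai (Shitz), Y. Steinberg, and P. Viswanath, "The capacity region of the degraded multiple-input multiple-output compound broadcast channel," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, pp. 5011–5023, 2009.

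[6] E. Ekrem and S. Ulukus, "Degraded compound multi-receiver wiretap channels," arXiv:0910.3033, 2009.

[7] H.-F. Chong and Y.-C. Liang, "The capacity region of a class of two-user degraded compound broadcast channels," in *Proc. IEEE ISIT*, 2013.

[8] C. Nair and Z. V. Wang, "The capacity region of a class of broadcast channels with a sequence of less noisy receivers," arXiv:1001.1799, 2010.

[9] C. Nair and A. El Gamal, "The capacity of a class of 3-receiver broadcast channels with degraded message sets," arXiv:0712.3327, 2007.

[10] C. Nair and M. Yazdanpanah, "Sub-optimality of superposition coding region for three receiver broadcast channel with two degraded message sets," in *Proc. IEEE ISIT*, 2017.

[11] M. Huang, Y. Liu, and Y. Liu, "Sub-optimality of Marton's inner bound for the two-receiver broadcast channel," arXiv:2608.19869, 2026.

[12] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

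[13] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–81.

[14] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, vol. 22, no. 1, 2003.

[15] M. van Dijk, "On a special class of broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 43, no. 2, 1997.

[16] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, no. 4, 1998.

[17] T. Tao, "Sumset and inverse sumset theory for Shannon entropy," *Combin. Probab. Comput.*, vol. 19, no. 4, 2010.
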